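# Missingness Mechanisms That Are Safe for Discriminant Learning of Naive Bayes Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract**

With complete data, fitting a naive Bayes net by conditional likelihood is logistic regression, and so has no bad local optima. A net that must sum out missing attributes can express only a non-convex part of the corresponding logistic model. This paper asks which missingness mechanisms make that restriction harmless *for every data distribution*, and gives an exact answer for two classes. The probability of observing each attribute, given everything else, must be an additive function of the rest of the record, times a factor depending on the attribute's own value. Under such a mechanism, naive Bayes attains the optimum of logistic regression with missing-value indicators, and softmax gradient descent converges to that optimum from every starting point. Under every other mechanism, some distribution separates the two models, and some distribution traps gradient descent from an open set of starting points. This boundary cuts across the usual classification of missing data. Attributes that hide themselves according to their own values are safe, while some data missing completely at random is not.

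**Keywords:** Naive Bayes, Discriminant Learning, Missing Data, Local Optima

## 1 Introduction

One reason to use a belief net as a classifier is that it can label a partly specified instance, by summing over the values it has not seen. Greiner and Zhou [GZ01] train such nets with DEP, which descends the negative log conditional likelihood in softmax parameters. In one study they erase each attribute value with probability 0.25, and find that naive Bayes trained by DEP is more accurate than naive Bayes trained for likelihood.

For complete data, the success of local search on naive Bayes is understood: the task is a reparameterized logistic regression [WGR+03, RWG+05]. That argument does not cover the erasure study. As Section 2 shows, missing values turn the task into logistic regression with non-convex constraints. With $n$ binary attributes, the closed feasible set is a union of $2^n$ convex cones.

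This paper asks whether the *way* the values were erased matters. We fix a missingness mechanism, let the distribution of the complete data be arbitrary, and determine when the constraints can affect the outcome.

Section 2 sets up the task. Section 3 states the characterization and derives a learner that works from finite samples. Section 4 applies it to (1) independent erasure, including the protocol of [GZ01], and (2) correlated erasure, and shows (3) that the restriction to two classes is needed. Section 5 discusses the results and Section 6 relates them to earlier work. All proofs are in the appendix.

## 2 Framework

An instance has a class $C\in\{0,1\}$ and attributes $X=(X_1,\dots,X_n)$, where $X_j$ ranges over a finite set with at least two values. The pair $(X,C)$ has a distribution $P$, which need not satisfy any independence assumption.

A *mechanism* $\mu(m\mid x,c)$ then draws a mask $M\in\{0,1\}^n$. The learner sees $C$ and the *record* $Z=X^M$, which shows $X_j$ when $M_j=1$ and a blank otherwise. We write $M_{-j}$ for the mask without its $j$th entry.

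**Standing Assumption:** The set $\mathcal M$ of masks with positive probability is the same for all $(x,c)$, and lies in no affine hyperplane. This holds whenever every mask is possible. It implies that $\mathrm{Cov}(M\mid x,c)$ is positive definite.

**Additive Scores:** A weight vector $W=(b,w_1,\dots,w_n)$ has an intercept $b$ and one weight $w_j(v)$ for each value $v$ of each attribute $j$. It defines an *additive function* of the record,

$$f_W(x^m)\;=\;b+\sum_j m_j\,w_j(x_j)\;=\;\langle W,\phi(x^m)\rangle ,$$

where $\phi$ is a 0/1 vector. We identify an additive function with its weights. Let $\sigma(t)=1/(1+e^{-t})$. Predicting class 1 with probability $\sigma(f_W(Z))$ gives the negative log conditional likelihood

$$L_P(W)=\mathbb E\,\ell(C,f_W(Z)),\qquad \ell(c,t)=\log(1+e^t)-ct .$$

Minimizing $L_P$ over all $W$ is logistic regression with "missing" as an extra value of each attribute.

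We call $P$ *nondegenerate* if every attribute value has positive probability and $L_P$ attains its infimum. By the standing assumption, $f_W(Z)=0$ almost surely then forces $W=0$. So $L_P$ has a positive definite Hessian, a unique minimizer $W^*$, and bounded sublevel sets. Every *positive* $P$, meaning one with all $P(x,c)>0$, is nondegenerate, because $\ell(0,t)+\ell(1,t)\ge|t|$.

**Naive Bayes:** A naive Bayes net has positive table entries $\theta_c$ and $\theta^j_{v|c}$. After it sums out the missing attributes, its log-odds are $f_W(Z)$, with

$$b=\log(\theta_1/\theta_0),\qquad w_j(v)=\log\big(\theta^j_{v|1}/\theta^j_{v|0}\big).$$

Let $\mathcal N$ be the set of weight vectors that arise in this way.

**Proposition 1** *$W\in\mathcal N$ if and only if each block $w_j$ either is zero or has both a positive and a negative entry. Hence the closure of $\mathcal N$ is*

$$\overline{\mathcal N}=\{W:\ \min_v w_j(v)\le 0\le\max_v w_j(v)\ \text{ for all } j\}.$$

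In words, the net must score a blank between the most and least favorable values that the blank might hide.

This constraint can cause two kinds of harm. We say $P$ has a *gap* if $W^*\notin\overline{\mathcal N}$. We say $P$ has a *trap* if $L_P$ has a strict local minimizer on $\overline{\mathcal N}$ that is not a global minimizer on $\overline{\mathcal N}$.

## 3 Learning Algorithm

Following [GZ01], write each table row as the softmax of a free vector, so that $\theta^j_{v|c}\propto\exp\beta^j_{v|c}$ and $\theta_c\propto\exp\beta_c$. Let $F(\beta)=L_P(W(\beta))$. In this paper DEP means the basic form of their algorithm, without line search, applied to the population score:

$$\beta_{t+1}=\beta_t-\eta\,\nabla F(\beta_t),\qquad 0<\eta\le \frac1{n+1}.$$

Call the mechanism **linear** if, for each $j$, almost surely under every $\mu(\cdot\mid x,c)$,

$$\Pr(M_j=1\mid M_{-j},\,x,\,c)\;=\;\alpha_j(x_j)\,A_j(x^M). \tag{1}$$

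Here $\alpha_j>0$, and $A_j$ is an additive function that does not involve attribute $j$.

For a linear mechanism, $a^j(x^m)=m_j/\alpha_j(x_j)-A_j(x^m)$ is itself additive, so it is a direction in weight space. The derivative of the score in this direction has a special form.

**Proposition 2** *Suppose $\mu$ is linear, every attribute value has positive probability, and $\psi:\mathbb R\to\mathbb R$ has a positive derivative. For every $W$ and $j$ there are numbers $\omega_v>0$ such that*

$$\mathbb E\big[(\psi(f_W(Z))-C)\,a^j(Z)\big]=\sum_v\omega_v\,w_j(v). \tag{2}$$

For $\psi=\sigma$, the left side is $\langle\nabla L_P(W),a^j\rangle$. It vanishes at $W^*$, so Proposition 1 places $W^*$ in $\mathcal N$. Our main result adds that DEP finds this point, and that no other mechanism gives either guarantee.

**Theorem 3** *For any mechanism $\mu$ satisfying the standing assumption, the following are equivalent.*

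* *(a) $\mu$ is linear.*
* *(b) For every nondegenerate $P$, some naive Bayes net attains the logistic optimum; that is, $W^*\in\mathcal N$.*
* *(c) For every nondegenerate $P$ and every $\beta_0$, DEP satisfies $F(\beta_t)\to\inf F$.*

*When these hold, $W(\beta_t)\to W^*$. When they fail, some positive $P$ has a gap and some positive $P$ has a trap. For the latter, $F(\beta_t)$ stays bounded away from $\inf F$ for a nonempty open set of starting points.*

The theorem concerns the population score. The masks in a finite sample will not satisfy Equation 1 exactly, but the population property is enough for efficient learning.

**Theorem 4** *Suppose $\mu$ is linear and $\mathbb E[\phi(Z)\phi(Z)^\top]\succeq\kappa I$ with $\kappa>0$. Given $\kappa$, accuracy parameters $\varepsilon,\tau\in(0,\tfrac12)$, and independent labeled records, a learner that knows neither $P$ nor $\mu$ can output a naive Bayes net whose expected score exceeds that of the best net with table entries at least $\tau$ by at most $\varepsilon$. The numbers of records and of real-number operations are polynomial in the table size, $1/\varepsilon$, $1/\kappa$ and $\log(1/\tau)$.*

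*If attributes are erased independently at rate $\rho\in(0,1)$, and each attribute value has probability at least $p$, one can take $1/\kappa=2+(2n+1)/(\rho(1-\rho)p)$.*

The last bound holds however strongly the attributes depend on one another. It allows the exact duplicates used in the "correctness of structure" study of [GZ01].

## 4 Exploration of Mechanisms

### 4.1 Independent Erasure

Suppose the attributes are erased independently, and $X_j$ is kept with probability $\alpha_j(X_j)\in(0,1)$. Then Equation 1 holds with $A_j=1$.

Taking $\alpha_j=0.75$ gives the protocol of [GZ01]. For a two-class population erased in this way, the classifier to which DEP converges is therefore optimal and independent of the initialization.

A non-constant $\alpha_j$ gives *self-masking*, as when high earners decline to report their income. This is a standard example of data missing *not* at random. It has the same guarantee, although the net does not model the mechanism.

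### 4.2 Correlated Erasure, Completely at Random

Data is missing completely at random (MCAR) when $\mu$ does not depend on $(x,c)$. Equation 1 then says exactly that *each $\mathbb E[M_j\mid M_{-j}]$ is affine in $M_{-j}$.*

This holds for every MCAR mechanism on two attributes. It also holds for *dropout*, where a record shows only its first $T$ attributes and $T$ is independent of the data, with support $\{0,\dots,n\}$. Indeed, setting $M_0=1$ and $M_{n+1}=0$,

$$\mathbb E[M_j\mid M_{-j}]=M_{j+1}+(M_{j-1}-M_{j+1})\,\Pr\big(T=j\mid T\in\{j-1,j\}\big).$$

Next suppose that records vary in quality. Each draws its own rate $R\in[0,1]$, independently of the data, and keeps each attribute independently with probability $R$.

**Proposition 5** *Assume $\Pr(0<R<1)>0$. This mechanism is linear if and only if the first $n$ moments of $R$ are those of a constant or of a Beta distribution. For $n\ge3$, it is not linear when $R$ takes exactly two values, one of them being $1$.*

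So pooling complete records with independently erased records can create traps, although neither source has them alone.

### 4.3 More Than Two Classes

**Proposition 6** *With three classes and two binary attributes erased independently at any fixed rate in $(0,1)$, there is a positive distribution for which the optimal score of multinomial logistic regression, with "missing" as an extra value, is strictly below the infimum over naive Bayes nets.*

## 5 Discussion

**Summary:** For two classes we have the following.

| Mechanism | Usual classification | Gaps and traps |
|---|---|---|
| Independent erasure | MCAR | never |
| Dropout | MCAR | never |
| Beta-distributed rate | MCAR | never |
| Complete records pooled with erased ones, $n\ge3$ | MCAR | for some $P$ |
| Independent self-masking | not at random | never |

**Why MCAR Is Not Enough:** Under MCAR the mask says nothing about the class, so it may seem that a free weight for a blank could never help. But when the naive Bayes structure is wrong, the additive score can be miscalibrated by different amounts under different masks. If $M_j$ reveals something about the other indicators that no additive term captures, then a blank at $j$ helps to predict this miscalibration. The best weight for that blank can lie outside the range allowed by Proposition 1. Equation 1 rules out this use of $M_j$.

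**Why DEP Does Not Stall:** Knowing that $W^*\in\mathcal N$ does not by itself give convergence, since softmax gradients also vanish as table entries approach zero. The proof shows that any non-optimal limit requires some entry to tend to zero while the updates are pushing it back up.

**Scope:** The negative half of Theorem 3 is a worst-case statement. Its distributions are highly skewed, and the losses it exhibits may be small.

## 6 Related Results

Greiner and Zhou [GZ01] introduce DEP and prove that its task is NP-hard for general structures. They also show that *generative* fitting of naive Bayes remains trivial under MCAR. Theorem 3 shows that MCAR is neither necessary nor sufficient for the discriminant task to be free of traps.

The closest results are those of Wettig et al. [WGR+03] and Roos et al. [RWG+05]. For complete data, they give a condition on the graph under which the task is logistic regression, and show that non-global optima can occur without it. There the two model classes coincide. Here they differ, and the mechanism decides whether their optima coincide.

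Khosravi et al. [KLCV19] choose, by likelihood, a naive Bayes net that agrees with a given logistic regression on complete records, and use it to classify incomplete ones. They do not optimize the conditional likelihood of incomplete records.

For squared loss, Le Morvan et al. [LPJ+20] identify the use of missing-value indicators with optimized constant imputation, and Bertsimas et al. [BDP21] compute the best constant in examples with MCAR and censored data. Reyero Lobo et al. [RABS24] show that a logistic model generally cannot be correct for both complete and incomplete records. Our results do not require any model to be correct.

Several ingredients have precedents. Linear conditional expectations give robustness to a wrong link function in regression [LD89]. Their connection with Beta distributions, used in Proposition 5, is a form of a classical fact about conjugate priors [DY79]. Our convergence argument resembles the analysis of softmax policy gradient in [AKLM21], which also excludes bad boundary limits using a conserved sum of parameters. I know of no earlier characterization of mechanisms like Theorem 3.

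## 7 Conclusions

### 7.1 Future Work

1. Theorem 3 gives no convergence rate for DEP. The polynomial bound of Theorem 4 is for a different learner.
2. With three classes, independent erasure can produce a gap. Whether it can produce traps is left open here.
3. The standing assumption excludes attributes that are never missing. The characterization should be extended to cover them.

### 7.2 Contributions

This paper identifies exactly which missingness mechanisms preserve the good behavior of two-class discriminant naive Bayes. One condition decides both whether the net always matches logistic regression and whether DEP always finds the best tables. The condition can be checked without knowing the data distribution, and it holds for the erasure protocol on which DEP was originally tested.

## References

[AKLM21] A. Agarwal, S. Kakade, J. Lee, and G. Mahajan. On the theory of policy gradient methods: optimality, approximation, and distribution shift. *JMLR*, 22, 2021.

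[BDP21] D. Bertsimas, A. Delarue, and J. Pauphilet. Simple imputation rules for prediction with missing data: contrasting theoretical guarantees with empirical performance. arXiv:2104.03158.

[DY79] P. Diaconis and D. Ylvisaker. Conjugate priors for exponential families. *Annals of Statistics*, 7, 1979.

[FP62] M. Fiedler and V. Pták. On matrices with non-positive off-diagonal elements and positive principal minors. *Czechoslovak Mathematical Journal*, 12, 1962.

[GZ01] R. Greiner and W. Zhou. Discriminant parameter learning of belief net classifiers. University of Alberta, 2001.

[KLCV19] P. Khosravi, Y. Liang, Y. Choi, and G. Van den Broeck. What to expect of classifiers? Reasoning about logistic regression with missing features. In *IJCAI*, 2019.

[LD89] K.-C. Li and N. Duan. Regression analysis under link violation. *Annals of Statistics*, 17, 1989.

[LPJ+20] M. Le Morvan, N. Prost, J. Josse, E. Scornet, and G. Varoquaux. Linear predictor on linearly-generated data with missing values: non consistency and solutions. In *AISTATS*, 2020.

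[RABS24] A. Reyero Lobo, A. Ayme, C. Boyer, and E. Scornet. A primer on linear classification with missing data. arXiv:2405.09196.

[RSS12] A. Rakhlin, O. Shamir, and K. Sridharan. Making gradient descent optimal for strongly convex stochastic optimization. In *ICML*, 2012.

[RWG+05] T. Roos, H. Wettig, P. Grünwald, P. Myllymäki, and H. Tirri. On discriminative Bayesian network classifiers and logistic regression. *Machine Learning*, 59, 2005.

[WGR+03] H. Wettig, P. Grünwald, T. Roos, P. Myllymäki, and H. Tirri. When discriminative learning of Bayesian network parameters is easy. In *IJCAI*, 2003.

## A Proofs

**Proof of Proposition 1:** The intercept is unconstrained. A block $w$ is realizable exactly when some positive probability vector $\theta_{\cdot|0}$ satisfies $\sum_v\theta_{v|0}(e^{w(v)}-1)=0$, in which case $\theta_{v|1}=e^{w(v)}\theta_{v|0}$. This forces $w$ to be zero or to have both signs.

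If $w=0$, any vector works. If $w$ has both signs, let $S_+$ and $S_-$ be the sums of $|e^{w(v)}-1|$ over its positive and negative entries. Take $\theta_{v|0}$ proportional to $1/S_+$, $1/S_-$ or $1$ according as $w(v)$ is positive, negative or zero. ∎

**Proof of Proposition 2:** Let $\pi=\Pr(M_j=1\mid M_{-j},X,C)$, so that $a^j(Z)=(M_j-\pi)/\alpha_j(X_j)$. Let $f_{-j}$ be $f_W(Z)$ without its $j$th term. Conditioning on $(M_{-j},X,C)$ shows that the left side of Equation 2 equals

$$\mathbb E\Big[\frac{\pi(1-\pi)}{\alpha_j(X_j)}\big(\psi(f_{-j}+w_j(X_j))-\psi(f_{-j})\big)\Big].$$

By the mean value theorem, the difference of $\psi$ values is a positive multiple of $w_j(X_j)$. For each $(x,c)$ we have $0<\pi<1$ with positive probability. Otherwise $m_j=\alpha_j(x_j)A_j(x^m)$ would hold throughout $\mathcal M$, placing $\mathcal M$ in a hyperplane. Grouping terms by the value of $X_j$ gives the claim. ∎

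**Proof of Theorem 3, sufficiency:** Section 3 showed that (a) implies (b). We now assume (a) and prove $W(\beta_t)\to W^*$, which gives (c).

*Smoothness.* For a fixed record, $\|\nabla_\beta f\|^2\le4n+2$. The Hessian $\nabla^2_\beta f$ is block diagonal, and each nonzero block is, up to sign, the covariance matrix of a categorical distribution. Its norm is therefore at most $\frac12$. Since $|\ell'|\le1$ and $0\le\ell''\le\frac14$, we get $\|\nabla^2F\|\le n+1$.

Thus, for any mechanism, $F\le F(\beta_t)$ on the segment from $\beta_t$ to $\beta_{t+1}$, and $\nabla F(\beta_t)\to0$. The sequence $W_t=W(\beta_t)$ stays in a sublevel set and so is bounded. Its increments tend to zero, because $W(\cdot)$ is Lipschitz.

*The weights converge.* Let $g=\nabla L_P(W)$, with intercept entry $g_0$ and other entries $g_j(v)$, and put $G_j=\sum_vg_j(v)$. The partial derivatives of $F$ in the class parameters are $\pm g_0$, and

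$$\frac{\partial F}{\partial\beta^j_{v|1}}=g_j(v)-\theta^j_{v|1}G_j,\qquad \frac{\partial F}{\partial\beta^j_{v|0}}=-g_j(v)+\theta^j_{v|0}G_j. \tag{3}$$

All of these tend to zero. Adding $e^{w_j(v)}$ times the second expression to the first gives $(1-e^{w_j(v)})\,g_j(v)\to0$.

So every limit point of $W_t$ has $g_0=0$, and has $g_j(v)=0$ wherever $w_j(v)\neq0$. It is therefore the unique minimizer of $L_P$ on a coordinate subspace. There are finitely many such points and the increments tend to zero, so $W_t$ converges. Write $W$, $g$, $G$ for the limiting values, and suppose that $g\ne0$.

*A sign agreement.* Pass to a subsequence along which each row $\theta^k_{\cdot|0}$ converges to a probability vector $p_k$. By Equation 3, $g_k(v)=p_k(v)G_k$, so $G\neq0$. Let $a^j_k(v)$ denote the weights of $a^j$, and put $B_{jk}=\sum_vp_k(v)a^j_k(v)$. Proposition 2 gives

$$(BG)_j=\langle g,a^j\rangle=\sum_v\omega_{j,v}\,w_j(v),\qquad \omega_{j,v}>0. \tag{4}$$

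We claim that every principal minor of $B$ is positive. For fixed $(x,c)$, let $B(x)_{jk}=a^j_k(x_k)$ and $\Sigma=\mathrm{Cov}(M\mid x,c)$. Then $(B(x)\Sigma)_{jk}=\mathrm{Cov}(a^j(Z),M_k\mid x,c)$, which is zero for $k\ne j$ and positive for $k=j$. So $B(x)$ is a positive diagonal matrix times $\Sigma^{-1}$, and has positive principal minors. Column $k$ of $B(x)$ depends only on $x_k$. By multilinearity, each principal minor of $B$ is the average of the corresponding minor of $B(x)$ over $x\sim\prod_kp_k$. This proves the claim.

If a real matrix $B$ has positive principal minors and $G\ne0$, then $G_j(BG)_j>0$ for some $j$ [FP62]. By Equation 4, there is then a value $v$ with $G_jw_j(v)>0$. As $w_j(v)\ne0$, we have $g_j(v)=0$. As $G_j\neq0$, Equation 3 now gives, along the whole sequence,

$$\theta^j_{v|0}\to0. \tag{5}$$

*The contradiction.* Drop the index $j$, and let all quantities again vary with $t$. For each value $y$, put $h_y=\beta_{y|0}+\beta_{y|1}$. By Equation 3, one step adds to $h_y$ the amount

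$$\delta_y=\eta\,G\,(\theta_{y|1}-\theta_{y|0})=\eta\,G\,\theta_{y|0}\,(e^{w(y)}-1).$$

We have $\sum_y\delta_y=0$ and $|\delta_y|\le1$. There are constants $c_1,c_2>0$ such that, for large $t$, $\delta_v\ge c_1\theta_{v|0}$ and $|\delta_y|\le c_2\theta_{y|0}$. Also

$$h_y-h_v=2\log(\theta_{y|0}/\theta_{v|0})+w(y)-w(v).$$

Let $d$ be the number of values. Since $w$ is bounded, there is a constant $T>0$ such that, for large $t$, the inequality $h_y-h_v\le2-T$ implies $|\delta_y|\le\delta_v/d$.

Consider $\Phi=\sum_y\max(0,\,h_y-h_v+T)$. For a given step, let $I$ be the set of values whose term is positive after the step. Then $v\in I$, and every $y\notin I$ had $h_y-h_v\le2-T$ before the step. For large $t$, the change in $\Phi$ is therefore at most

$$\sum_{y\in I}(\delta_y-\delta_v)=-\sum_{y\notin I}\delta_y-|I|\,\delta_v\le0 .$$

So $\Phi$ is bounded, and hence so is every ratio $\theta_{y|0}/\theta_{v|0}$. This contradicts Equation 5. Thus $g=0$ and $W=W^*$. ∎

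**Proof of Theorem 3, necessity:** We first check that a trap $\bar W$ defeats DEP. Choose a closed ball around $\bar W$ in which it is the unique minimizer on $\overline{\mathcal N}$. For some $\delta>0$, we have $L_P\ge L_P(\bar W)+\delta$ where $\overline{\mathcal N}$ meets the boundary sphere. The starting points with $W(\beta_0)$ in the open ball and $F(\beta_0)<L_P(\bar W)+\delta$ form a nonempty open set. By the smoothness bound, the piecewise linear path of DEP from such a point never has its weights on the sphere. Its score thus stays at least $L_P(\bar W)>\inf F$.

It remains to show that *each* of the following hypotheses implies that $\mu$ is linear.

* **(NG)** No positive $P$ has a gap.
* **(NT)** No positive $P$ has a trap.

Rescaling $P$ affects neither notion, so we allow unnormalized measures.

*Step 0: distributions concentrated near one instance.* Fix an instance $x^0$. Split $W=(\xi,u)$, where

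$$\xi=(\xi_0,\dots,\xi_n)=(b,\,w_1(x^0_1),\dots,w_n(x^0_n))$$

and $u$ holds the remaining weights $u_k(v)$, $v\ne x^0_k$. Let $P_0$ put mass $\frac12$ on each of $(x^0,0)$ and $(x^0,1)$. Its score $L_0(\xi)$ is coercive, with positive definite Hessian.

Let $Q$ be a nonnegative measure on the pairs $(x,c)$ with $x\ne x^0$. Call $Q$ *full* if it is positive on all these pairs, and *balanced at* $(\xi,u)$ if $\nabla_uL_Q(\xi,u)=0$. For full $Q$ and $\epsilon>0$, the measure $P_0+\epsilon Q$ is positive and has score $L_0+\epsilon L_Q$.

Let $x^{k,v}$ be $x^0$ with its $k$th entry changed to $v$. Mass on $(x^{k,v},c)$ affects only the $u_k(v)$ entry of $\nabla_uL_Q$, positively for $c=0$ and negatively for $c=1$. So a full balanced $Q$ exists at every $(\xi,u)$, and can be adjusted continuously to stay balanced when $u$ moves slightly. The same instances show that, for full $Q$, the function $L_Q(\xi,\cdot)$ is coercive with positive definite Hessian. By the implicit function theorem, its minimizer $U_Q(\xi)$ is smooth in $(\xi,Q)$.

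**Lemma 7** *Let $K\subseteq\mathbb R^{n+1}$ be a closed convex cone, and let $Q_\epsilon\to Q$ as $\epsilon\downarrow0$, with $Q$ full. Let $(\xi_\epsilon,u_\epsilon)$ minimize $L_0+\epsilon L_{Q_\epsilon}$ subject to $\xi\in K$. Then $u_\epsilon=U_{Q_\epsilon}(\xi_\epsilon)$ and $\xi_\epsilon\to\arg\min_KL_0$. If $\nabla L_0(0)=0$, then also $\xi_\epsilon/\epsilon\to\arg\min_Kq$, where*

$$q(\zeta)=\tfrac12\zeta^\top H\zeta+\gamma^\top\zeta,\qquad H=\nabla^2L_0(0),\qquad \gamma=\nabla_\xi L_Q(0,U_Q(0)).$$

*Proof.* The first claim is immediate. Scores are nonnegative, so $L_0(\xi_\epsilon)\le\min_KL_0+O(\epsilon)$, which gives the second.

For the third, optimality gives $\langle\nabla L_0(\xi_\epsilon)+\epsilon\gamma_\epsilon,\ \xi-\xi_\epsilon\rangle\ge0$ for all $\xi\in K$, where $\gamma_\epsilon=\nabla_\xi L_{Q_\epsilon}(\xi_\epsilon,u_\epsilon)\to\gamma$. Taking $\xi=0$ shows that $\xi_\epsilon=O(\epsilon)$. Taking $\xi=\epsilon\zeta$ and dividing by $\epsilon^2$ shows that every limit point of $\xi_\epsilon/\epsilon$ satisfies the optimality condition for $q$ on $K$. ∎

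For $s\in\{\pm1\}^n$, let $K_s=\{\xi: s_k\xi_k\le0\text{ for }k=1,\dots,n\}$. Say that $u$ *has signs* $s$ if $s_ku_k(v)>0$ for all $k,v$. On the open set where $u$ has signs $s$, membership in $\overline{\mathcal N}$ is equivalent to $\xi\in K_s$. This gives the following test.

(★) *If the minimizer subject to $\xi\in K_s$ has a $u$-part with signs $s$, then it is a strict local minimizer on $\overline{\mathcal N}$.*

*Step 1: either hypothesis gives $\nabla L_0(0)=0$.* Let $\xi^\circ$ minimize $L_0$, and suppose $\xi^\circ_j\ne0$ for some $j\ge1$. Choose $s$ with $s_j\xi_j^\circ>0$, and choose $u$ with signs $s$.

Take $Q$ full and balanced at $(\xi^\circ,u)$. By Lemma 7 with $K=\mathbb R^{n+1}$, the whole $j$th block of $W^*$ has strict sign $s_j$ for small $\epsilon$. This is a gap.

Alternatively, take $Q$ full and balanced at $(\xi^s,u)$, where $\xi^s=\arg\min_{K_s}L_0$. Lemma 7 and (★) give a strict local minimizer whose score tends to $L_0(\xi^s)>L_0(\xi^\circ)$. The point $(\xi^\circ,0)$ lies in $\overline{\mathcal N}$, and its score tends to $L_0(\xi^\circ)$. This is a trap.

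So under either hypothesis $\xi^\circ_j=0$ for all $j\geq1$. The equal class weights then give $\xi^\circ_0=0$. Now $\partial_kL_0(0)=\frac14(\mathbb E[M_k\mid x^0,0]-\mathbb E[M_k\mid x^0,1])$, and $x^0$ was arbitrary. Hence

$$\mathbb E[M\mid x,0]=\mathbb E[M\mid x,1]\quad\text{for every }x. \tag{6}$$

Also $H=\frac14\mathbb E[(1,M)(1,M)^\top]$ under $\bar\mu_{x^0}$, where $\bar\mu_x=\frac12\mu(\cdot\mid x,0)+\frac12\mu(\cdot\mid x,1)$.

*Step 2: the next order in $\epsilon$.* Fix $j\geq1$ and signs $s_k$ for the attributes $k\ne j$. Let $u_j=0$, and let each other block $u_k$ have strict sign $s_k$. Let $Q$ be balanced at $(0,u)$, and define $q$ using $\gamma=\nabla_\xi L_Q(0,u)$. Put $K^j=\{\zeta:s_k\zeta_k\le0\text{ for }k\notin\{0,j\}\}$. We claim:

* under (NG), the minimizer of $q$ on $\mathbb R^{n+1}$ has $\zeta_j=0$;
* under (NT), the minimizer of $q$ on $K^j$ has $\zeta_j=0$.

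Both minimizers are continuous in $Q$. By adding a small multiple of a full balanced measure, we may therefore assume that $Q$ is full.

Suppose the relevant minimizer $\zeta$ has $\zeta_j\neq0$, and let $s_j$ be the sign of $\zeta_j$. Obtain $u^\epsilon$ from $u$ by setting every entry of block $j$ to $s_j\epsilon^{3/4}$. Choose $Q_\epsilon\to Q$ balanced at $(0,u^\epsilon)$. For any cone in Lemma 7, $u_\epsilon=u^\epsilon+O(\epsilon)$, so $u_\epsilon$ has signs $s$ for small $\epsilon$.

In the first case, take $K=\mathbb R^{n+1}$. The $j$th entry of $\xi_\epsilon$ also has sign $s_j$, so there is a gap.

In the second case, take $K=K_s$. By (★), $(\xi_\epsilon,u_\epsilon)$ is a strict local minimizer. Moreover $\xi_\epsilon/\epsilon\to\zeta^s=\arg\min_{K_s}q$, and $q(\zeta^s)>q(\zeta)$ because $K_s\subset K^j$ and $\zeta\notin K_s$. For bounded $\zeta'$ and $u'=u^\epsilon+O(\epsilon^{3/4})$, balance and Taylor expansion at $(0,u^\epsilon)$ give

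$$L_0(\epsilon\zeta')+\epsilon L_{Q_\epsilon}(\epsilon\zeta',u')=L_0(0)+\epsilon L_{Q_\epsilon}(0,u^\epsilon)+\epsilon^2q(\zeta')+o(\epsilon^2).$$

Hence $(\epsilon\zeta,u)$ has a smaller score than $(\xi_\epsilon,u_\epsilon)$. It lies in $\overline{\mathcal N}$, since $u_j=0$ and $\zeta\in K^j$. So there is a trap, and the claim follows.

*Step 3: a common consequence.* We show that either hypothesis implies

$$(H^{-1}\gamma)_j=0\quad\text{whenever }u_j=0,\ \ u_k>0\text{ for all }k\ne j,\ \text{ and }Q\text{ is balanced at }(0,u). \tag{7}$$

Under (NG) this is Step 2. Assume (NT).

Fix an attribute $k$, a value $v\ne x^0_k$, and $t>0$. Let $Q^k$ put masses $1-\sigma(t)$ and $\sigma(t)$ on $(x^{k,v},0)$ and $(x^{k,v},1)$. By Equation 6, it is balanced at every $(0,u)$ with $u_k(v)=t$. Its vector $\gamma^k$ depends on $u$ only through $t$, and satisfies

$$\gamma^k_k=0,\qquad \gamma^k_0=\big(\tfrac12-\sigma(t)\big)\Pr(M_k=0\mid x^{k,v})<0 .$$

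Let $\zeta$ minimize the corresponding $q$ subject only to $\zeta_k\le0$. For any attribute $l\ne k$, choose signs with $s_k=+1$ and $\zeta\in K^l$. Then $\zeta$ also minimizes $q$ on $K^l$, so Step 2 gives $\zeta_l=0$.

If $\zeta_k$ were zero too, we would have $\zeta_0=-\gamma^k_0/H_{00}>0$ and $\partial_kq(\zeta)=H_{k0}\zeta_0>0$. Decreasing $\zeta_k$ would then lower $q$. So $\zeta_k<0$, the constraint is inactive, and $\zeta=-H^{-1}\gamma^k$. In summary, $-H^{-1}\gamma^k$ is negative in coordinate $k$ and zero outside $\{0,k\}$.

Now take $u$ and $Q$ as in Equation 7. For each attribute $k\ne j$, add to $Q$ a large multiple of such a $Q^k$, with $t=u_k(v)$. This preserves balance, leaves coordinate $j$ of $-H^{-1}\gamma$ unchanged, and moves $-H^{-1}\gamma$ into $K^j$. That vector is then the minimizer of $q$ on $K^j$, so its $j$th coordinate is zero by Step 2.

*Step 4: from Equation 7 to conditional means.* Fix $j$. For each instance $x$, let $r^x(m)$ be the unique affine function that has coefficient 1 on $m_j$ and is orthogonal, under $\bar\mu_x$, to $1$ and to every $M_k$ with $k\ne j$. The coefficient vector of $r^{x^0}$ is a positive multiple of row $j$ of $H^{-1}$.

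Fix $u$ as in Equation 7. The linear functional $Q\mapsto(H^{-1}\gamma)_j$ vanishes on the full balanced measures. These form a nonempty relatively open subset of the kernel of $Q\mapsto\nabla_uL_Q(0,u)$. So the functional is a linear combination of the entries of that map. Equivalently, there is an additive function $a$, whose $\xi$-part is the coefficient vector of $r^{x^0}$, such that

$$\mathbb E\big[(\sigma(f_{(0,u)}(Z))-c)\,a(Z)\ \big|\ x,c\big]=0\qquad\text{for all }x\ne x^0\text{ and all }c. \tag{8}$$

We show that the remaining weights $a_k(v)$ do not depend on $u$. At $x=x^{k,v}$, the only one that appears in Equation 8 is $a_k(v)$. There $f_{(0,u)}(Z)=tM_k$, with $t=u_k(v)$. If $k=j$, then $t=0$, and the equation determines $a_k(v)$ independently of $u$. If $k\ne j$, solve the equation for $c=0$ and for $c=1$, using $1/\sigma(t)=1+e^{-t}$ and $1/(1-\sigma(t))=1+e^t$. This gives

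$$a_k(v)=\nu_0+\nu_0'e^{-t}=\nu_1+\nu_1'e^{t},$$

where the four constants do not depend on $u$. The equality holds for all $t>0$, so $\nu_0'=\nu_1'=0$.

Thus a single $a$ satisfies Equation 8 for all admissible $u$. Let $D(x)=\{k\ne j:x_k\ne x_k^0\}$. The functions

$$(t_k)_{k\in D(x)}\ \longmapsto\ \sigma\Big(\sum_{k\in S}t_k\Big)-c,\qquad S\subseteq D(x),$$

are linearly independent on the positive orthant. To see this, take a maximal $S$ with nonzero coefficient in a vanishing combination, and differentiate once in each $t_k$, $k\in S$. Only that term survives, and it is not identically zero. Grouping Equation 8 by the value of $M_{D(x)}$ therefore yields

$$\mathbb E[a(Z)\mid M_{D(x)},\,x,\,c]=0\qquad\text{for all }x,c. \tag{9}$$

The case $x=x^0$ follows from the definition of $r^{x^0}$ and Equation 6.

*Step 5: comparing base instances.* Call $x^1$ *opposite* to $x^0$ if they agree in coordinate $j$ and differ in all others. Let $a^0$ and $a^1$ be the functions that Step 4 builds from these two base instances, for the same $j$.

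By Equation 9, the affine function $m\mapsto a^0((x^1)^m)$ has mean zero given $(M_{-j},x^1,c)$. Its coefficient on $m_j$ is 1, so it equals $r^{x^1}$. Every instance is opposite to some instance, and so

$$\mathbb E[r^x(M)\mid M_{-j},\,x,\,c]=0\qquad\text{for all }x,c. \tag{10}$$

We have also just seen that $a^0$ and $a^1$ agree, as affine functions of $m$, at $x^1$. By symmetry they agree at $x^0$. So they share their intercept and their weights on every $x_k^0$ and $x_k^1$. At the instance $x^{j,v}$, their difference is then a multiple of $M_j$. This difference has mean zero by Equation 9, so they share their whole $j$th block as well.

Now let $x$ be arbitrary. Choose $x^1$ opposite to $x^0$ with $x_k\in\{x^0_k,x^1_k\}$ for every $k\ne j$. Then $a^0(x^m)=a^1(x^m)$. Each $k\ne j$ belongs to $D(x)$ for one of the two base instances. By Equation 9, $a^0(x^M)$ is therefore orthogonal under $\bar\mu_x$ to $1$ and to all $M_k$ with $k\ne j$. It is thus a multiple of $r^x$, and Equation 10 gives

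$$\mathbb E[a^0(Z)\mid M_{-j},\,x,\,c]=0\qquad\text{for all }x,c.$$

Write $a^0(x^m)=m_j\,a^0_j(x_j)-A_j(x^m)$, where $A_j$ is additive and does not involve attribute $j$. The last equation becomes

$$a^0_j(x_j)\,\Pr(M_j=1\mid M_{-j},x,c)=A_j(x^M).$$

Pick $m\in\mathcal M$ with $m_j=1$, so that the probability on the left is positive for every $(x,c)$. Since $a^0_j(x^0_j)=1$, we have $A_j((x^0)^m)>0$. Changing $x_j$ does not change the right side, so $a^0_j(v)>0$ for all $v$. This is Equation 1, with $\alpha_j=1/a^0_j$. As $j$ was arbitrary, $\mu$ is linear. ∎

**Proof of Theorem 4:** A net with entries at least $\tau$ has $|f_W|\le\Lambda=(n+1)\log(1/\tau)$. Put $\lambda=\varepsilon/(2\Lambda^2)$, and let $W^\lambda$ minimize the $\lambda\kappa$-strongly convex function

$$L_P(W)+\tfrac\lambda2\,\mathbb Ef_W(Z)^2 .$$

Then $L_P(W^\lambda)$ exceeds the score of any such net by at most $\varepsilon/4$. Proposition 2 with $\psi(t)=\sigma(t)+\lambda t$, together with Proposition 1, shows that $W^\lambda\in\mathcal N$. Comparison with $W=0$ gives $\|W^\lambda\|\le\varrho=\sqrt{2/(\lambda\kappa)}$.

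On the ball of radius $\varrho$, one record gives an unbiased gradient estimate of norm at most $\Gamma=\sqrt{n+1}\,(1+\lambda\varrho\sqrt{n+1})$. For a $\lambda\kappa$-strongly convex function with such estimates, projected stochastic gradient descent with steps $1/(\lambda\kappa t)$ satisfies $\mathbb E\|W_T-W^\lambda\|^2\le4\Gamma^2/(\lambda^2\kappa^2T)$ [RSS12, Lemma 1].

Move $W_T$ to a nearest point of $\overline{\mathcal N}$: in each block of constant strict sign, replace an entry of least magnitude by zero. Since $W^\lambda\in\mathcal N$, this at most doubles the distance to $W^\lambda$. Then perturb the result into $\mathcal N$ by at most $\varepsilon/(4\sqrt{n+1})$, and build tables as in the proof of Proposition 1. The score $L_P$ is $\sqrt{n+1}$-Lipschitz, so the expected excess is at most

$$\frac\varepsilon2+\frac{4\Gamma\sqrt{n+1}}{\lambda\kappa\sqrt T}.$$

This is at most $\varepsilon$ for a polynomial $T$.

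For independent erasure, $\mathbb Ef_W^2\ge\mathbb E\,\mathrm{Var}(f_W\mid X)\ge\rho(1-\rho)p\,\|w\|^2$, where $w=(w_1,\dots,w_n)$. Also $b^2\le2\,\mathbb Ef_W^2+2n\|w\|^2$. Together these give the stated value of $\kappa$. ∎

**Proof of Proposition 5:** A constant $R$ gives independent erasure. For $R\sim\mathrm{Beta}(a,b)$,

$$\mathbb E[M_j\mid M_{-j}]=\frac{a+\sum_{k\ne j}M_k}{a+b+n-1},$$

which is affine. The law of $M$ and the first $n$ moments of $R$ determine each other, so the condition is sufficient.

Conversely, affine conditional means are determined by the first two moments of $M$, and hence by those of $R$. Since $\Pr(0<R<1)>0$, some constant or Beta variable has the same first two moments as $R$. The two resulting mask laws are positive and have the same conditionals. Their probability ratios then agree across every edge of the cube, so the laws are equal.

In the two-valued case, $\mathbb E[M_j\mid M_{-j}]$ is constant except at the all-ones vector, where it is larger. Such a function of two or more bits is not affine. ∎

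**Proof of Proposition 6:** Weights are now vectors in $\mathbb R^3$ modulo constants, represented with zero sum, and $\sigma$ is replaced by the softmax map $S$. The identity $\theta^2_{0|c}+\theta^2_{1|c}=1$ shows that every naive Bayes weight vector, and every limit of them, satisfies

$$\det\big(\mathbf 1,\ e^{w_2(0)},\ e^{w_2(1)}\big)=0, \tag{11}$$

with exponentials taken entrywise.

Use Step 0 with $x^0=(0,0)$ and uniform classes under $P_0$. Take $u_1=(0,1,0)$ and $u_2=(1,0,0)$, modulo constants. A full $Q$ balanced at $(0,u)$ exists, because the three vectors $S(u_k)-\mathbf e_c$, with $\mathbf e_c$ the unit vectors, positively span the zero-sum plane.

The proof of Lemma 7 applies unchanged, with $\nabla L_0(0)=0$ and $H=\frac13\mathbb E[(1,M)(1,M)^\top]\otimes I$. So the logistic optimum for $P_0+\epsilon Q$ has $w_2(0)=\epsilon\zeta_2+o(\epsilon)$ and $w_2(1)\to u_2$, where $\zeta=-H^{-1}\gamma$. Let $\pi=\mathbb EM_2$. Using balance, and then independence of the erasures,

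$$\zeta_2=-\frac{3}{\pi(1-\pi)}\sum_{x,c}Q(x,c)\,\mathbb E\big[(S(f)-\mathbf e_c)(M_2-\pi)\mid x\big]=-3\sum_{x:\,x_2=1}\sum_cQ(x,c)\,\mathbb E\big[S(f_{-2}+u_2)-S(f_{-2})\mid x\big].$$

Here $f=f_{(0,u)}(Z)$, so $f_{-2}$ is either $0$ or $u_1$. When $f_{-2}=0$, the bracket has equal second and third coordinates. When $f_{-2}=u_1$, which has positive weight, they differ by

$$\frac{e-1}{2e+1}-\frac{e-1}{e+2}\ne0 .$$

So $\zeta_2$ is not in the span of $\mathbf 1$ and $e^{u_2}$. The determinant in Equation 11 equals $\epsilon\det(\mathbf 1,\zeta_2,e^{u_2})+o(\epsilon)$, which is nonzero for small $\epsilon$. The unique minimizer of the coercive score thus lies outside the closure of the naive Bayes weights. ∎
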